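# A SHORT PROOF OF THE DENTCHEVA–RÖMISCH SEMIDIFFERENTIABILITY THEOREM FOR TWO-STAGE STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dentcheva and Römisch proved that the possibly nonsingleton solution set of a convex two-stage program is semidifferentiable with respect to $C^{1,1}$ perturbations of the expected recourse function. A short, self-contained proof is given. It assumes twice differentiable data at the reference solution, a positive definite Hessian of the expected recourse function, a second-order regular constraint set, and Lipschitz and growth conditions for an auxiliary first-stage problem. All of these follow from the original hypotheses. The key is an error bound with a vanishing remainder, which comes from a single midpoint inequality. The same proof covers convex perturbed functions whose difference quotients converge only in $C^{0,1}$.

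**Key words.** two-stage stochastic programs, solution sets, semiderivatives, error bounds, second-order regularity

**AMS subject classifications.** 90C15, 90C31

## 1. Introduction.

In a two-stage stochastic program, a decision is taken before the random data are observed, and the expected cost of correcting it later is part of the objective. The distribution of the data usually has to be estimated or approximated, so one asks how the solutions respond when it changes. Lipschitz estimates for solution sets are given in [12]. Derivatives of solutions lead to limit theorems for estimators; see [7] and [13] for the case of unique solutions. Two-stage models often have many solutions, and Dentcheva and Römisch [3] showed how to differentiate the whole solution set. The purpose of this paper is to simplify the proof of their main result, [3, Theorem 4.9].

The model is

$$\min\{g(x)+Q_\mu(Ax):x\in C\},\tag{1.1}$$

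where $g:\mathbb R^m\to\mathbb R$ is convex, $C\subseteq\mathbb R^m$ is nonempty, closed, and convex, $A$ is an $s\times m$ matrix, and

$$Q_\mu(y)=\int_{\mathbb R^s}\inf\{\langle q,u\rangle:Wu=\omega-y,\ u\ge0\}\,\mu(d\omega).$$

Under complete recourse, dual feasibility, and a finite first moment of $\mu$, the function $Q_\mu$ belongs to the cone $K_C$ of finite convex functions on $\mathbb R^s$. As in [3], we allow $Q_\mu$ to be any member of $K_C$. For $Q\in K_C$, let $\varphi(Q)$ and $\psi(Q)$ be the optimal value and the solution set of (1.1) with $Q$ in place of $Q_\mu$. For $y\in A(C)$, put

$$\pi(y)=\inf\{g(x):x\in C,\ Ax=y\},\qquad \sigma(y)=\operatorname{argmin}\{g(x):x\in C,\ Ax=y\}.$$

We use the following notation. The distance from a point to a set is $d(x,D)$, with $d(x,\emptyset)=\infty$, and $d_H$ is the extended Hausdorff distance. For a sequence of sets, $\liminf D_n$ consists of the points $\xi$ with $d(\xi,D_n)\to0$, and $\limsup D_n$ consists of those for which this holds along a subsequence. If the two sets agree, their common value is $\lim D_n$. The tangent cone to $C$ at $x$ is $T(C;x)$, and

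$$T^2(C;x,\xi)=\{z:\ d(x+t\xi+t^2z,C)=o(t^2)\text{ as }t\to0+\}$$

is the second-order tangent set.

The Lipschitz constant of a function $u$ on the closed ball of radius $r$ about $0$ is $\|u\|_{L,r}$. Locally Lipschitz functions $u_n$ converge to $u$ in $C^{0,1}$ if they converge uniformly on bounded sets and $\|u_n-u\|_{L,r}\to0$ for every $r$. Convergence in $C^1$ means that the functions and their gradients converge uniformly on bounded sets. Convergence in $C^{1,1}$ requires in addition that the gradients converge in $C^{0,1}$. Both imply convergence in $C^{0,1}$.

Let $Z$ be one of these three spaces, and let $\bar x\in\psi(Q_\mu)$. Consider sequences $t_n\to0+$ and $Q_n\in K_C\cap Z$ such that $v_n:=(Q_n-Q_\mu)/t_n$ converges to some $v$ in $Z$. The possible limits $v$ form the tangent cone $T(K_C\cap Z;Q_\mu)$. The mapping $\psi$ is *semidifferentiable* on $K_C\cap Z$ at $(Q_\mu,\bar x)$ in direction $v$ if

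$$D\psi(Q_\mu,\bar x;v)=\lim_{n\to\infty}\frac1{t_n}\big(\psi(Q_n)-\bar x\big)$$

exists for all such sequences and does not depend on them.

Our assumptions are as follows.

**(B1)** $\bar x\in\psi(Q_\mu)$, $g$ is twice differentiable at $\bar x$, $Q_\mu$ is twice differentiable at $\bar y:=A\bar x$, and $\nabla^2Q_\mu(\bar y)$ is positive definite.

**(B2)** There is an $L>0$ such that

$$d_H(\sigma(y),\sigma(\tilde y))\le L\|y-\tilde y\|\quad\text{for all }y,\tilde y\in A(C),$$

and for every $r>0$ there is an $\eta(r)>0$ such that

$$\eta(r)\,d(x,\sigma(Ax))^2\le g(x)-\pi(Ax)\quad\text{for all }x\in C\text{ with }\|x\|<r.$$

**(B3)** $C$ is *second-order regular* at $\bar x$. That is, if $\xi\in T(C;\bar x)$, $t_n\to0+$, $t_nr_n\to0$, and $\bar x+t_n\xi+t_n^2r_n\in C$, then $d(r_n,T^2(C;\bar x,\xi))\to0$.

Conditions (B2) and (B3) are conditions (i)″ and (ii) of [3]. The notion in (B3) is due to Bonnans, Cominetti, and Shapiro [1]. Theorem 4.1 below proves semidifferentiability for $Z=C^{0,1}$ under (B1)–(B3). Corollary 4.2 is the theorem of Dentcheva and Römisch, including its assertions about polyhedral and linear-quadratic programs.

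The only earlier proof known to us is the one in [3]. It first establishes Lipschitz stability of solutions, using a persistence result from [12]. It then derives first- and second-order derivatives of $\varphi$, using Clarke's calculus for the upper estimate. Finally, it shows that the functions $Q_n$ inherit strong convexity and deduces a uniform quadratic growth condition. This last step is where the $C^{1,1}$ topology enters.

Here the problem is rescaled at the outset, and everything is read off one Taylor expansion. Minimizing over a fixed ball gives existence and boundedness of rescaled solutions at once. Evaluating the expansion at a midpoint gives an error bound up to a term $o(1)$, which is enough to pass to the limit. These two observations form Proposition 2.3. They replace the stability theory, the inheritance of strong convexity, and the uniform growth condition. No first-order analysis of $\varphi$ and no generalized gradients are needed.

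The other ingredients are known. The use of $\pi$ and $\sigma$, the splitting of a distance by means of the two parts of (B2), and the final passage along parabolic arcs come from [3]. The two-sided estimate in section 3 is the standard argument under second-order regularity [2], [3]; for its interpretation through second-order epi-derivatives, see [9] and [11, Chapter 13]. Rescaling a convex criterion and localizing its minimizers by convexity is familiar from Hjort and Pollard [5], and the Lipschitz topology was used by Shapiro [13]. Both works assume a unique limiting minimizer. Without uniqueness, epi-convergence alone gives only an upper inclusion for exact minimizers [11, Chapter 7], and Proposition 2.3 supplies what is missing. No result of [3] is used in the proofs.

## 2. Basic properties of the rescaled programs.

We first verify (B2) and (B3) in the linear-quadratic case. This is needed only for the last assertions of Corollary 4.2, and the main argument does not depend on it. Besides the Karush–Kuhn–Tucker conditions, we use two classical facts.

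- A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there (Frank and Wolfe [4]).
- For a nonempty polyhedron $C$ and a linear map $E$, there is a $\gamma>0$ such that $d(x,C\cap E^{-1}(e))\le\gamma\|Ex-e\|$ for all $x\in C$ and $e\in E(C)$ (Hoffman [6]).

The statement itself is known [8], [3, Proposition 2.2]. The proof combines the usual decomposition by active constraints (cf. [10]) with a growth estimate along the lines of [3].

**PROPOSITION 2.1.** *If $C$ is polyhedral, then* (B3) *holds at every $\bar x\in C$. If, moreover, $g$ is linear or convex quadratic and $\psi(Q_\mu)\neq\emptyset$, then* (B2) *holds.*

*Proof.* The cone $T=T(C;\bar x)$ contains $C-\bar x$ and coincides with it near $0$. In the situation of (B3), both $\xi$ and $\xi+t_nr_n$ lie in $T$, so $\xi+tr_n\in T$ for $0\le t\le t_n$. Hence $\bar x+t\xi+t^2r_n\in C$ for small $t>0$, and $r_n$ itself belongs to $T^2(C;\bar x,\xi)$.

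Now let $g(x)=\frac12\langle Hx,x\rangle+\langle c,x\rangle$ with $H$ symmetric and positive semidefinite, and put $Ex=(Ax,Hx,\langle c,x\rangle)$. For $y\in A(C)$ we have $\pi(y)\ge\varphi(Q_\mu)-Q_\mu(y)>-\infty$, so $\sigma(y)\ne\emptyset$ by the Frank–Wolfe theorem. Let $x\in C$, $z\in\sigma(Ax)$, and $\delta=g(x)-g(z)$. Since $\langle\nabla g(z),x-z\rangle\ge0$, we have $\langle H(x-z),x-z\rangle\le2\delta$. Thus

$$\|H(x-z)\|^2\le2\|H\|\delta,\qquad \langle c,x-z\rangle=\delta-\tfrac12\langle H(x-z),x+z\rangle.\tag{2.1}$$

In particular, $\delta=0$ if and only if $Ex=Ez$. So $E$ takes a single value $e(y)$ on $\sigma(y)$, and $\sigma(y)=C\cap E^{-1}(e(y))$. Hoffman's bound gives

$$d(x,\sigma(y))\le\gamma\|Ex-e(y)\|\quad\text{for all }x\in C,\ y\in A(C).\tag{2.2}$$

Write $C$ as the solution set of finitely many inequalities $\langle a_i,x\rangle\le\beta_i$. By the Karush–Kuhn–Tucker conditions, the set of all $z\in C$ with $z\in\sigma(Az)$ is the union, over all index sets $I$, of the polyhedra

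$$P_I=\{z\in C:\ \langle a_i,z\rangle=\beta_i\ (i\in I),\ -\nabla g(z)\in\operatorname{range}A^T+\operatorname{cone}\{a_i:i\in I\}\}.$$

The polyhedra $A(P_I)$ cover $A(C)$. On each of them $e$ is affine, because $e(Az)=Ez$ for $z\in P_I$. Every segment in $A(C)$ splits into finitely many subsegments, each contained in some $A(P_I)$. Hence $e$ is Lipschitz on $A(C)$, and (2.2) yields the first part of (B2).

Finally, let $x$ range over a bounded subset of $C$. By the first part, the points $z\in\sigma(Ax)$ can be chosen in a bounded set, so $\delta$ is bounded too. Then (2.1) bounds $\|Ex-Ez\|$ by a constant multiple of $\sqrt\delta$, and (2.2) yields the second part. ∎

We turn to the main argument. From now on we assume (B1) and (B2), and we fix sequences with

$$t_n\to0+,\qquad Q_n\in K_C,\qquad v_n=(Q_n-Q_\mu)/t_n\to v\ \text{ in }C^{0,1}.\tag{2.3}$$

The substitution $x=\bar x+t_n\xi$ turns the perturbed program into the minimization of the convex function

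$$F_n(\xi)=\frac1{t_n^2}\big(g(\bar x+t_n\xi)+Q_n(\bar y+t_nA\xi)-g(\bar x)-Q_n(\bar y)\big)$$

over the closed convex set $C_n=(C-\bar x)/t_n$. The optimal value and the solution set of this problem are

$$\alpha_n=\frac1{t_n^2}\big(\varphi(Q_n)-\varphi(Q_\mu)-t_nv_n(\bar y)\big),\qquad D_n=\frac1{t_n}\big(\psi(Q_n)-\bar x\big).$$

Since $0\in C_n$ and $F_n(0)=0$, we have $\alpha_n\le0$. Put $p=\nabla g(\bar x)+A^T\nabla Q_\mu(\bar y)$. The optimality of $\bar x$ gives

$$\langle p,\xi\rangle\ge0\quad\text{for all }\xi\in C_n.\tag{2.4}$$

**LEMMA 2.2.** *Under* (B1) *and* (2.3), *the directional derivative $v'(\bar y;\cdot)$ exists and is a finite convex function. Moreover, uniformly for $\xi$ in bounded sets,*

$$F_n(\xi)=\frac1{t_n}\langle p,\xi\rangle+G(\xi)+o(1),\tag{2.5}$$

*where*

$$G(\xi)=\tfrac12\langle\nabla^2g(\bar x)\xi,\xi\rangle+\tfrac12\langle\nabla^2Q_\mu(\bar y)A\xi,A\xi\rangle+v'(\bar y;A\xi).$$

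*Proof.* Write $\Delta_tu(w)=(u(\bar y+tw)-u(\bar y))/t$. By Taylor's formula for $g$ and $Q_\mu$, the expansion (2.5) follows once $\Delta_{t_n}v_n\to v'(\bar y;\cdot)$ uniformly on bounded sets. For convergence in $C^1$, and hence in the setting of [3], this is the mean value theorem.

In general, for $\|w\|\le\rho$, $0<t\le1$, and $r=\|\bar y\|+\rho$, we have

$$|\Delta_tv_n(w)-\Delta_tv(w)|\le\rho\|v_n-v\|_{L,r},$$

and the right-hand side tends to $0$ independently of $t$ and $w$. Each $v_n$ is a convex function minus a function differentiable at $\bar y$, so $v_n'(\bar y;\cdot)$ exists and is convex. Interchanging the limits in $t$ and $n$ shows the same for $v'(\bar y;\cdot)$. The functions $\Delta_tv$ have the common Lipschitz constant $\|v\|_{L,r}$ on the ball $\|w\|\le\rho$, so they converge uniformly there. Taking $t=t_n$ in the displayed estimate completes the proof. ∎

Let $\kappa>0$ be the least eigenvalue of $\nabla^2Q_\mu(\bar y)$, and let $\ell$ be a Lipschitz constant of $v$ near $\bar y$. Then $G$ is continuous, and

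$$G-\tfrac\kappa2\|A\,\cdot\|^2\ \text{ is convex},\qquad G(\xi)\ge\tfrac\kappa2\|A\xi\|^2-\ell\|A\xi\|.\tag{2.6}$$

Next we rescale (B2). For $\xi\in C_n$, put $\Sigma_n(\xi)=(\sigma(\bar y+t_nA\xi)-\bar x)/t_n$. The term of $F_n$ containing $Q_n$ is constant on the slice $\{\zeta\in C_n:A\zeta=A\xi\}$, so $\Sigma_n(\xi)$ is the set of minimizers of $F_n$ on this slice. It is closed, and $0\in\Sigma_n(0)$ because $\bar x\in\sigma(\bar y)$. With $\eta=\eta(\|\bar x\|+1)$, condition (B2) gives, for $\xi,\zeta\in C_n$,

$$d_H(\Sigma_n(\xi),\Sigma_n(\zeta))\le L\|A\xi-A\zeta\|,\tag{2.7}$$

$$\eta\,d(\xi,\Sigma_n(\xi))^2\le F_n(\xi)-\alpha_n\quad\text{if }t_n\|\xi\|<1.\tag{2.8}$$

In (2.8) we used that the minimum of $F_n$ on a slice is at least $\alpha_n$.

**PROPOSITION 2.3.** *Assume* (B1), (B2), *and* (2.3).

(a) *There is a bounded sequence $(\zeta_n)$ with $\zeta_n\in D_n$ for all large $n$.*

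(b) *With $\hat L=\eta^{-1/2}+2L\kappa^{-1/2}$, every bounded sequence of points $\xi_n\in C_n$ satisfies*

$$d(\xi_n,D_n)\le\hat L\sqrt{F_n(\xi_n)-\alpha_n}+o(1).$$

*Proof.* (a) Fix $\rho>2\ell/\kappa$ and $R>L\rho$. Let $u_n$ minimize $F_n$ over the compact set $\{\xi\in C_n:\|\xi\|\le R\}$. By (2.4)–(2.6),

$$0\ge F_n(u_n)\ge\tfrac\kappa2\|Au_n\|^2-\ell\|Au_n\|+o(1),$$

so $\|Au_n\|\le\rho$ for large $n$. By (2.7) and $0\in\Sigma_n(0)$, there is then a point $\zeta_n\in\Sigma_n(u_n)$ with $\|\zeta_n\|\le L\rho<R$. Since $F_n(\zeta_n)\le F_n(u_n)$, it is a local minimizer of $F_n$ on $C_n$. By convexity, $\zeta_n\in D_n$.

(b) Apply (2.5) at $\xi_n$, at $\zeta_n$, and at their midpoint, which lies in $C_n$. The linear terms cancel, and the convexity statement in (2.6) gives

$$\alpha_n\le F_n\Big(\frac{\xi_n+\zeta_n}2\Big)\le\frac{F_n(\xi_n)+\alpha_n}2-\frac\kappa8\|A\xi_n-A\zeta_n\|^2+o(1).$$

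Hence

$$\|A\xi_n-A\zeta_n\|^2\le\tfrac4\kappa\big(F_n(\xi_n)-\alpha_n\big)+o(1).$$

Since $\zeta_n\in D_n$, we have $\Sigma_n(\zeta_n)\subseteq D_n$. So (2.7) gives

$$d(\xi_n,D_n)\le d(\xi_n,\Sigma_n(\xi_n))+L\|A\xi_n-A\zeta_n\|.$$

Estimate the first term by (2.8) and the second by the preceding inequality. ∎

## 3. Second-order derivatives of optimal values.

We now identify the limit of the rescaled programs. Put

$$S(\bar x)=\{\xi\in T(C;\bar x):\langle p,\xi\rangle=0\},\qquad b(\xi)=\inf\{\langle p,z\rangle:z\in T^2(C;\bar x,\xi)\}.$$

Let $\alpha$ be the optimal value and $M$ the solution set of

$$\min\{G(\xi)+b(\xi):\xi\in S(\bar x)\}.\tag{3.1}$$

If $\xi\in S(\bar x)$ and $z\in T^2(C;\bar x,\xi)$, there are $z_n\to z$ with $\xi_n:=\xi+t_nz_n\in C_n$. By (2.5), these points satisfy

$$\xi_n\to\xi,\qquad F_n(\xi_n)\to G(\xi)+\langle p,z\rangle.\tag{3.2}$$

**THEOREM 3.1.** *Assume* (B1)–(B3) *and* (2.3). *Then $\alpha$ is finite, $\emptyset\ne\limsup D_n\subseteq M$, and*

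$$\lim_{n\to\infty}\frac1{t_n^2}\big(\varphi(Q_n)-\varphi(Q_\mu)-t_nv_n(\bar y)\big)=\alpha.$$

*Proof.* Taking the infimum over $\xi$ and $z$ in (3.2) shows that $\limsup\alpha_n\le\alpha$.

Suppose that points $\xi_n\in D_n$ converge to $\xi$ along a subsequence, and restrict attention to that subsequence. Then $\xi\in T(C;\bar x)$. From (2.4), (2.5), and $\alpha_n\le0$ we get $0\le\langle p,\xi_n\rangle\le O(t_n)$, so $\xi\in S(\bar x)$. Condition (B3), applied to $r_n=(\xi_n-\xi)/t_n$, provides points $z_n\in T^2(C;\bar x,\xi)$ with $r_n-z_n\to0$. Therefore

$$\alpha_n=\langle p,r_n\rangle+G(\xi)+o(1)\ge b(\xi)+G(\xi)+o(1).$$

Since $G(\xi)+b(\xi)\ge\alpha\ge\limsup\alpha_n$, it follows that $\xi\in M$ and that $\alpha_n\to\alpha$ along the subsequence.

Every subsequence of the sequence $(\zeta_n)$ from Proposition 2.3(a) has a convergent subsequence. Hence $\limsup D_n\neq\emptyset$, and the whole sequence $(\alpha_n)$ tends to $\alpha$. The limit is finite because $G(\zeta_n)+o(1)\le\alpha_n\le0$. ∎

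## 4. Semidifferentiability of solution sets.

It remains to approximate each point of $M$ by points of $D_n$. The error bound does this directly.

**THEOREM 4.1.** *Let $Q_\mu\in K_C$, and assume* (B1)–(B3). *Then $\psi$ is semidifferentiable on $K_C$, with the $C^{0,1}$ topology, at $(Q_\mu,\bar x)$ in every direction $v\in T(K_C;Q_\mu)$. The semiderivative is the nonempty solution set $M$ of* (3.1).

*Proof.* Take sequences as in (2.3). By Theorem 3.1, it suffices to show that $d(\xi,D_n)\to0$ for each $\xi\in M$. For such a $\xi$, the value $b(\xi)=\alpha-G(\xi)$ is finite. Let $z\in T^2(C;\bar x,\xi)$, and choose $(\xi_n)$ as in (3.2). Proposition 2.3(b) and $\alpha_n\to\alpha$ give

$$\limsup_{n\to\infty}d(\xi,D_n)=\limsup_{n\to\infty}d(\xi_n,D_n)\le\hat L\sqrt{\langle p,z\rangle-b(\xi)}.$$

The infimum of the right-hand side over $z$ is zero. ∎

**COROLLARY 4.2** (Dentcheva and Römisch [3, Theorem 4.9]). *Suppose that $Q_\mu\in K_C\cap C^{1,1}$, that $\psi(Q_\mu)$ is nonempty and bounded, and that $g$ is twice continuously differentiable. Suppose further that $Q_\mu$ is strongly convex on an open convex neighborhood of $A\psi(Q_\mu)=\{\bar y\}$ and twice continuously differentiable at $\bar y$, and that* (B2) *holds.*

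*If $C$ is second-order regular at $\bar x\in\psi(Q_\mu)$, then $\psi$ is semidifferentiable on $K_C\cap C^{1,1}$ at $(Q_\mu,\bar x)$ in every direction $v\in T(K_C\cap C^{1,1};Q_\mu)$, and $D\psi(Q_\mu,\bar x;v)$ equals*

$$\operatorname{argmin}\Big\{\tfrac12\langle\nabla^2g(\bar x)\xi,\xi\rangle+\tfrac12\langle\nabla^2Q_\mu(\bar y)A\xi,A\xi\rangle+\langle\nabla v(\bar y),A\xi\rangle+b(\xi):\xi\in S(\bar x)\Big\}.$$

*For polyhedral $C$, this holds at every $\bar x\in\psi(Q_\mu)$. For polyhedral $C$ and linear or convex quadratic $g$, condition* (B2) *is automatic.*

*Proof.* Strong convexity near $\bar y$ makes $\nabla^2Q_\mu(\bar y)$ positive definite, so (B1) holds. Convergence in $C^{1,1}$ implies convergence in $C^{0,1}$, and $v'(\bar y;w)=\langle\nabla v(\bar y),w\rangle$ for differentiable $v$. Thus Theorem 4.1 applies. The last two assertions follow from Proposition 2.1. ∎

*Remark* 4.3. Theorem 4.1 requires neither boundedness of $\psi(Q_\mu)$ nor differentiability of the functions $Q_n$. The constant choice $v_n=v=\lambda(Q-Q_\mu)$, with $Q\in K_C$ and $\lambda>0$, gives the Gateaux derivative of [3, Theorem 4.2]. So that result needs no separate proof.

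The final example shows that the remainder in Proposition 2.3(b) cannot be dropped. It also shows that the uniform growth condition used in [3] can fail for perturbations covered by Theorem 4.1.

*Example* 4.4. Let $m=s=1$, $g=0$, $A=1$, $C=\mathbb R$, and $Q_\mu(y)=y^2$. Then (B1)–(B3) hold at $\bar x=0$. Put

$$Q_n(y)=y^2-t_n^4\log\big(1+y^2/t_n^4\big).$$

The derivative $Q_n'(y)=2y^3/(y^2+t_n^4)$ is increasing, so $Q_n\in K_C$ and $\psi(Q_n)=\{0\}$. Moreover, $v_n(0)=0$ and $|v_n'|\le t_n$, so $v_n\to0$ in $C^1$ and Theorem 4.1 applies. However, $0\le Q_n(y)\le y^4/(2t_n^4)$, so no $Q_n$ grows quadratically at its minimizer. For $\xi_n=t_n^2$ we have $d(\xi_n,D_n)=t_n^2$, whereas $\sqrt{F_n(\xi_n)-\alpha_n}\le t_n^3$.

## REFERENCES

[1] J. F. Bonnans, R. Cominetti, and A. Shapiro, *Second order optimality conditions based on parabolic second order tangent sets*, SIAM J. Optim., 9 (1999), pp. 466–492.

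[2] J. F. Bonnans, R. Cominetti, and A. Shapiro, *Sensitivity analysis of optimization problems under second order regular constraints*, Math. Oper. Res., 23 (1998), pp. 806–831.

[3] D. Dentcheva and W. Römisch, *Differential stability of two-stage stochastic programs*, SIAM J. Optim., 11 (2000), pp. 87–112.

[4] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956), pp. 95–110.

[5] N. L. Hjort and D. Pollard, *Asymptotics for minimisers of convex processes*, preprint, 1993; arXiv:1107.3806.

[6] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[7] A. J. King and R. T. Rockafellar, *Asymptotic theory for solutions in statistical estimation and stochastic programming*, Math. Oper. Res., 18 (1993), pp. 148–162.

[8] D. Klatte and G. Thiere, *Error bounds for solutions of linear equations and inequalities*, ZOR—Math. Methods Oper. Res., 41 (1995), pp. 191–214.

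[9] A. Mohammadi, B. S. Mordukhovich, and M. E. Sarabi, *Parabolic regularity in geometric variational analysis*, Trans. Amer. Math. Soc., 374 (2021), pp. 1711–1763; arXiv:1909.00241.

[10] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 14 (1981), pp. 206–214.

[11] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[12] W. Römisch and R. Schultz, *Lipschitz stability for stochastic programs with complete recourse*, SIAM J. Optim., 6 (1996), pp. 531–547.

[13] A. Shapiro, *Statistical inference of stochastic optimization problems*, in Probabilistic Constrained Optimization: Methodology and Applications, S. Uryasev, ed., Kluwer, Dordrecht, 2000.
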